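# The Price of Long Counterexamples: Lower Bounds on the Symbol Complexity of Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of input symbols that a learner in the MAT model spends on long counterexamples. They hold for randomized learners with unlimited computation. For weighted automata with $n$ states over any field and counterexamples of length $m$, a learner with polynomially many hypotheses of polynomial size needs $n^{3/2}m/\mathrm{polylog}(m)$ symbols once $m$ is a sufficiently large polynomial in $n$. This holds already over two letters. Hence no method of counterexample analysis for this class is nearly linear in $nm$. For finite state acceptors we obtain $\Omega(nm\log m)$ when the alphabet size, $n$, and $m$ are polynomially related, which matches the cost of the binary searches of Rivest and Schapire. We complement the first bound with a learner for weighted automata that uses $O((k+\log n)n^3+n^2m\log n)$ symbols in expectation over $k$ letters.

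**Keywords:** Active Automata Learning · Symbol Complexity · Lower Bounds · Weighted Automata

## 1 Introduction

Running a membership query on a real system takes time proportional to its length. Learning algorithms are therefore also compared by their *symbol complexity*, the total length of their membership queries [9,14]. Long counterexamples affect this measure twice: they have to be analyzed, and pieces of them are stored and used again in later queries.

The $L^\lambda$ algorithm of Howar and Steffen [8] removes the second effect. For $k$ letters, $n$ states, and counterexamples of length at most $m$, its observations cost $O(kn^3)$ symbols, and $m$ enters only through the analysis of counterexamples. Howar and Steffen express two hopes: that their algorithm leads toward a lower bound, and that its ideas carry over to richer classes of models.

Both hopes lead to the same question. Once the data structure is independent of $m$, how expensive must the remaining analysis be? Replaying each of $n$ counterexamples once costs $nm$ symbols. We show that no learner gets by with this amount.

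- For **weighted automata**, the overhead is polynomial. On average, a learner must spend the equivalent of $\sqrt n/\mathrm{polylog}(m)$ full replays per state (Theorem 1).
- For **finite state acceptors** over polynomially large alphabets, the overhead is at least logarithmic (Theorem 2).

Earlier lower bounds count queries, both for deterministic machines [3,10] and for weighted automata [5]. We know of no published lower bound on symbols that holds for all learners and grows with $m$. Our bounds do not settle the complexity. For weighted automata, the optimal exponent of $n$ in front of $m$ is left between $3/2$ and $2$.

**Outline.** Section 2 fixes the automata models, and Sect. 3 describes the learning model and known bounds. The lower bounds are proved in Sect. 4 and illustrated in Sect. 5. Section 6 compares them with what can be achieved.

## 2 Semantic Functions and Automata

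Let $\Sigma$ be an alphabet of size $k$ and let $\mathbb K$ be a field. Logarithms are to base two.

**Definition 1.** *A weighted automaton with $N$ states consists of a row vector $\alpha\in\mathbb K^N$, a matrix $M_a\in\mathbb K^{N\times N}$ for each $a\in\Sigma$, and a column vector $\beta\in\mathbb K^N$. Its semantic function maps $a_1\cdots a_t$ to $\alpha M_{a_1}\cdots M_{a_t}\beta$.*

If all entries are $0$ or $1$, this value is the number of accepting paths, read in $\mathbb K$. In particular, a deterministic finite state acceptor (FSA) is a weighted automaton. The difference of functions computed with $N$ and $N'$ states can be computed with $N+N'$ states.

We use the following form of a classical rank argument [13].

**Lemma 1.** *Let $f$ be computed with $N$ states, and let $x_1,\dots,x_t$ be words with $f(x_1\cdots x_t)\neq0$. For at least $t+1-N$ indices $j$ there is an $i$ with $0\le i<j$ and*
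$$f(x_1\cdots x_i\cdot x_{j+1}\cdots x_t)\ne0 .$$

*Proof.* Let $\alpha_j$ be the row vector reached after $x_1\cdots x_j$. At most $N$ of $\alpha_0,\dots,\alpha_t$ lie outside the span of their predecessors. For any other $j$, the linear form defined by the suffix $x_{j+1}\cdots x_t$ is nonzero on $\alpha_j$. It is therefore nonzero on some predecessor $\alpha_i$. □

By repeated application, $f$ is nonzero on a product of fewer than $N$ of the factors. In particular, two inequivalent automata with $N$ and $N'$ states differ on a word shorter than $N+N'$.

## 3 MAT Learning

**MAT Model.** The learner has to identify an unknown semantic function $\mathcal L$ [2]. A *membership query* for $x$ returns $\mathcal L(x)$ and costs $|x|$ symbols. An *equivalence query* submits a hypothesis $\mathcal H$. The teacher either accepts it or returns a word of length at most $m$ on which $\mathcal H$ and $\mathcal L$ differ.

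In our lower bounds the learner may know $n$ and $m$, toss coins, and compute without limit. Hypotheses may be weighted automata even if the target is an FSA. For every target with at most $n$ states and every teacher, the learner must have a hypothesis accepted with probability at least $2/3$.

Some limit on equivalence queries is necessary, since otherwise a learner could enumerate automata without any membership query. We call a learner *$s$-bounded* if the numbers of states of all its hypotheses add up to at most $s$. The algorithms in Fig. 1 are $O(n^2)$-bounded.

| Class | Algorithm | Symbols, for $m\ge n$ |
|---|---|---|
| Deterministic | Rivest/Schapire [12], $L^{\#}$ [14] | $O(kn^2m+nm\log m)$ |
| Deterministic | $L^\lambda$ [8] | $O(kn^3+n^2m\log m)$ |
| Weighted | Beimel et al. [4] | $O((k+\log m)\,n^2m)$ |

**Fig. 1.** Symbol complexity of known algorithms.

The last row follows from the next result, which we use again in Sect. 6.

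**Proposition 1 (Beimel et al. [4]).** *Weighted automata with $n$ states are learnable with at most $n+1$ equivalence queries, each with at most $n$ states, and $O((k+\log m)n^2)$ membership queries. Each membership query consists of a prefix of a counterexample followed by $O(n)$ letters.*

## 4 The Lower Bounds

Our targets accept many long words, each by way of a short hidden path that resembles a combination lock [1]. A learner could locate such a path by deleting parts of the word. We obstruct this with a public family of small automata, called *sentinels*. All sentinels accept the long words, but almost all reject any given alteration. Each hidden path is attached to secretly chosen sentinels, so the learner does not know which alterations are safe.

**Parameters.** Throughout this section, $n$ is sufficiently large and
$$2\le k\le m,\qquad 2n\le m\le 2^{n^{1/4}} .$$
We set
$$\kappa=\lfloor\log k\rfloor,\quad b=\Big\lceil\frac{\log m}{\kappa}\Big\rceil,\quad \ell=\kappa b,\quad M=\Big\lfloor\frac m{2b}\Big\rfloor,\quad T=\Big\lfloor\frac n{16b}\Big\rfloor,\quad s=\frac m{8b}.$$
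Then $\log m\le\ell\le2\log m$ and $s<M/2$. Let $r$ be the largest integer with $68\,b\,\ell\,4^r\log n\le n$, and let $\varepsilon=6\cdot2^{-r}$. We have $r\le\log n$ and
$$2^r=\Theta\Big(\sqrt{\frac{n}{b\log m\log n}}\Big),\qquad r=\Theta(\log n). \tag{1}$$

**Blocks and Reference Words.** Identify $2^\kappa$ letters of $\Sigma$ with the bit strings of length $\kappa$. All our automata reject words that contain any other letter. Let $F$ be the field with $2^\ell$ elements, and let $g$ generate its multiplicative group. After a choice of basis over $\mathbb F_2$, an element of $F$ is a word of $b$ letters.

A *block* is a word of $2b$ letters, read as a pair $(\gamma,i)\in F^2$. We call $\gamma$ its *counter* and $i$ its *index*. Words are always divided into blocks from the left. The *reference word* with index $i$ is
$$z^i=(g,i)\,(g^2,i)\cdots(g^M,i).$$
It has length at most $m$, and its blocks are distinct because $M<2^\ell$. We write $z^i_p$ for its $p$-th block, and $z^i_{<p}$, $z^i_{\le p}$, $z^i_{\ge p}$, $z^i_{>p}$ for the corresponding prefixes and suffixes.

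**Sentinels.** The next lemma combines fingerprinting [7] with sliding parity checks, as used in convolutional codes [6].

**Lemma 2.** *There are $a=\ell r2^r$ FSAs $S_1,\dots,S_a$, each with at most $17b2^r$ states, such that*

1. *every $S_y$ accepts every reference word,*
2. *any other word is accepted by at most $\varepsilon a$ of them, and*
3. *every state other than the rejecting sink determines the length of the input read so far modulo $2b$.*

*Proof.* Call a sequence of blocks $x_1\cdots x_t$ *well-formed* if its first counter is $g$, its last counter is $g^M$, and no other counter is $g^M$. Let $A(\gamma,i)=(g\gamma,i)$, which is an $\mathbb F_2$-linear map. The *defects* of a well-formed word are
$$D_e=x_{e+1}+Ax_e\in\mathbb F_2^{2\ell}\qquad(1\le e<t),$$
and we put $D_e=0$ for all other integers $e$. All defects vanish exactly for the reference words.

For $\mu=(\mu_1,\dots,\mu_r)$ with $\mu_v\in\mathbb F_2^{2\ell}$, define the checks
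$$C_e=\sum_{v=1}^{r}\langle\mu_v,D_{e+v}\rangle\in\mathbb F_2\qquad(e\in\mathbb Z).$$
We construct an FSA $S_\mu$ that accepts the well-formed words on which all checks vanish.

Block $x_e$ occurs only in $D_{e-1}$ and $D_e$, and hence only in the $r+1$ checks $C_{e-1-r},\dots,C_{e-1}$. While reading $x_e$, the automaton stores

- the partial sums of these $r+1$ checks,
- its offset in the block,
- whether this is the first block, and
- whether the counter read so far agrees with $g^M$.

By linearity, each letter changes the sums by an amount that depends only on the letter, the offset, and the two flags. In the first block, the automaton compares the counter with $g$ and omits the contribution to $D_0$. At the end of block $x_e$, the check $C_{e-1-r}$ is complete. It is tested and dropped, and the other sums are shifted.

If the counter turns out to be $g^M$, the automaton undoes the contribution of this counter to $D_e$, which is a known constant, and omits that of the index. At the end of this block it tests all sums and, if they vanish, enters an accepting state. Any further letter, like any failed test, leads to the sink. This takes at most $2^{r+1}\cdot2b\cdot4+2\le17b2^r$ states and gives properties 1 and 3.

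Now choose $\mu$ uniformly at random. Consider a well-formed word whose first nonzero defect is $D_f$. For $u=1,\dots,r$,
$$C_{f-u}=\langle\mu_u,D_f\rangle+\sum_{v>u}\langle\mu_v,D_{f+v-u}\rangle .$$
Revealing $\mu_r,\dots,\mu_1$ in this order shows that these $r$ checks are independent uniform bits. They all vanish with probability $2^{-r}$. They depend on the word only through the tuple $(D_f,\dots,D_{f+r-1})$, and there are at most $2^{2\ell r}$ such tuples.

Draw $a$ independent choices of $\mu$. For a fixed tuple, the number of choices that pass these checks has mean $\ell r$. A sum of independent indicator variables reaches a value $R$ of at least six times its mean with probability at most $2^{-R}$ [11, Theorem 4.4]. Since $2^{2\ell r}\cdot2^{-6\ell r}<1$, there is a draw for which every tuple passes for fewer than $6\ell r=\varepsilon a$ choices. This gives property 2. □

**The Targets.** We identify $1,\dots,T$ with distinct elements of $F$. Each index $i\le T$ receives an independent, uniformly random *secret*
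$$(p,y,y')\in P\times\{1,\dots,a\}^2,\qquad P=\{2,\dots,\lfloor M/2\rfloor\}.$$
Note that $|P|\ge M/3$.

The *weighted target* contains a left and a right copy of every sentinel. The start states of the left copies are initial, and the accepting states of the right copies are final. For each $i$ we add a path with fresh inner states that spells $z^i_p$. It starts in the state that the left copy of $S_y$ reaches on $z^i_{<p}$. It ends in the state that the right copy of $S_{y'}$ reaches on $z^i_{\le p}$. All weights are $1$.

Every accepting run uses exactly one added path. Hence $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i(x)$ counts the accepting runs on $x$ through the path for $i$.

The *deterministic target* contains one copy of every sentinel. It reads the first block with a prefix tree and rejects unless this block is $z^i_1$ for some $i\le T$. It then scans block by block for the first occurrence of $z^i_p$, using at most $4b$ states for this $i$. On finding the block, it moves to the state that $S_{y'}$ reaches on $z^i_{\le p}$. Again $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i$ indicates the accepted words that begin with $z^i_1$.

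The sentinel copies have at most $34b\ell r4^r\le n/2$ states in total. There are at most $6bT+2\le n/2$ other states. So both targets have at most $n$ states. In both, $\mathcal L_i$ depends only on the secret of $i$.

**Ideal Answers.** Let $w_i(x)$, the *$i$-weight* of $x$, be the number of blocks of $x$ with index $i$. Then
$$|x|\ge2b\sum_i w_i(x). \tag{2}$$

We compare $\mathcal L_i$ with the function $\mathcal I_i:\Sigma^*\to\{0,1\}$ that flawless sentinels would produce.

- For the weighted target, $\mathcal I_i(x)=1$ iff $x=z^i$.
- For the deterministic target, $\mathcal I_i(x)=1$ iff $x$ begins with $z^i_1$, contains the block $z^i_p$, and the rest of $x$ after the first such block is exactly $z^i_{>p}$.

The following facts hold in both cases by construction.

- **(a)** $\mathcal L_i(z^i)=\mathcal I_i(z^i)=1$.
- **(b)** If $w_i(x)=0$, then $\mathcal L_i(x)=0$.
- **(c)** If $w_i(x)<M/2$, then $\mathcal I_i(x)=0$.

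We call $x$ an *$i$-hit* if $\mathcal L_i(x)\neq\mathcal I_i(x)$. The probability of a hit is at most proportional to the weight of the word, so a learner gains nothing by asking many short queries in place of a long one.

**Lemma 3.** *For either target, a fixed word $x$ is an $i$-hit with probability at most $3\varepsilon\,w_i(x)/M$ over the secret of $i$.*

*Proof.* By (a) we may assume $x\ne z^i$.

In the weighted target, a hit requires an accepting run through the path for $i$. By property 3 of Lemma 2, this path reads a block of $x$. Write $x=x'z^i_px''$ accordingly. The words $x'$ and $z^i_{<p}$ lead $S_y$ to the same state, so
$$S_y\text{ accepts }x'z^i_{\ge p}\qquad\text{and}\qquad S_{y'}\text{ accepts }z^i_{\le p}x''.$$
Both words contain a block of index $i$, so each is a reference word only if it equals $z^i$. They cannot both equal $z^i$, since $x\ne z^i$.

Fix one of the $w_i(x)$ blocks of index $i$ in $x$. It determines $x'$, $x''$, and at most one value of $p$. The secret has this value with probability at most $3/M$. Independently, the sentinel that faces a non-reference word accepts it with probability at most $\varepsilon$. A union bound over the blocks proves the claim.

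In the deterministic target, a hit requires a decomposition $x=x'z^i_px''$ at a block such that $x''\ne z^i_{>p}$ and $S_{y'}$ accepts $z^i_{\le p}x''$. This is not a reference word, and the same union bound applies. □

**Answering Equivalence Queries.** For a hypothesis $\mathcal H$ and each $i\le T$ we fix a *candidate* $c_i(\mathcal H)$ that does not depend on any secret.

- If $\mathcal H(z^i)\ne1$, the candidate is $z^i$.
- Otherwise, we apply Lemma 1 repeatedly to the blocks of $z^i$. We obtain a word on which $\mathcal H$ is nonzero, which consists of blocks of index $i$, and which has fewer blocks than $\mathcal H$ has states. This word is the candidate, and we call it *short*.

The teacher returns the first of $c_1(\mathcal H),\dots,c_T(\mathcal H)$ that is a counterexample. If there is none, it returns a shortest counterexample, or accepts if $\mathcal H=\mathcal L$. For an $s$-bounded learner, a shortest counterexample has length less than $n+s\le m$. Thus all answers have length at most $m$.

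**The Cost of One Secret.** Fix an $s$-bounded learner. We may assume that it stops rather than exceed the bound $s$, whatever answers it receives. Let $W_i$ be the total $i$-weight of its membership queries.

**Lemma 4.** *Let $B=M/(18\varepsilon)$ for the weighted target. Let $B=qM/2$ with $q=\lfloor r/2\rfloor$ for the deterministic target. For every $i\le T$ we have $\Pr[W_i>B]\ge1/3$, over the secrets and the learner's coins.*

*Proof.* Fix the coins and all secrets except that of $i$. Let $\mathcal L'=\mathcal L-\mathcal L_i+\mathcal I_i$. In the *ideal run*, membership queries are answered by $\mathcal L'$, and equivalence queries by the first candidate on which $\mathcal H$ and $\mathcal L'$ differ.

Such a candidate always exists. If $c_i(\mathcal H)=z^i$, then $\mathcal H(z^i)\neq1=\mathcal L'(z^i)$ by (a) and (b). If $c_i(\mathcal H)$ is short, it has fewer than $s<M/2$ blocks, all of index $i$. Then $\mathcal L'$ vanishes on it by (b) and (c), while $\mathcal H$ does not. So no hypothesis is accepted in the ideal run.

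By (b) and (c), the functions $\mathcal L$ and $\mathcal L'$ agree on all candidates $c_j(\mathcal H)$ with $j\neq i$. By (a) they agree on $z^i$. Hence the real run equals the ideal run until a membership query or a short candidate for $i$ is an $i$-hit.

Cut the ideal run just before the total $i$-weight of its membership queries would exceed $B$. Call the membership queries and the short candidates for $i$ in this truncated run its *probes*. Their total $i$-weight is at most $B+s$. If the real run succeeds with $W_i\le B$, then one of the probes is an $i$-hit.

*Weighted target.* The function $\mathcal L'$ does not depend on the secret of $i$, so neither do the probes. By Lemma 3, some probe is a hit with probability at most
$$\frac{3\varepsilon(B+s)}M\le\frac16+\frac{3\varepsilon}2\le\frac13 .$$

*Deterministic target.* The values of $\mathcal L'$ on candidates do not depend on the secret of $i$. By (c), the secret affects the ideal run only through the bits $\mathcal I_i(x)$ for membership queries $x$ with $w_i(x)\ge M/2$. A truncated run contains at most $q$ such queries. So at most $2^q$ truncated runs occur as the secret varies. We apply Lemma 3 to the probes of all of them. The probability of a hit is at most
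$$2^q\cdot\frac{3\varepsilon(B+s)}M\le9(q+1)2^{q-r}\le\frac13,$$
since $r$ is large by (1).

In both cases, averaging over the coins and the other secrets shows that the learner succeeds with $W_i\le B$ with probability at most $1/3$. It succeeds with probability at least $2/3$, and the claim follows. □

**Complexity.** By (2) and Lemma 4, the expected number of symbols is at least
$$2b\sum_{i\le T}\mathbb E[W_i]\ \ge\ \frac{2bTB}{3}\ =\ \Omega\Big(\frac{nm}{b}\cdot\frac BM\Big).$$
As in Yao's principle [15], some fixed choice of secrets forces at least this expected cost. The ratio $B/M$ is $\Theta(2^r)$ for the weighted target and $\Theta(r)$ for the deterministic one. Substituting (1) gives our main results. Recall that $b=\Theta(\log m/\log k)$.

**Theorem 1.** *Let $\mathbb K$ be any field, let $2\le k\le m$, and let $2n\le m\le2^{n^{1/4}}$. For every randomized $\frac{m}{8b}$-bounded learner of weighted automata there are a target with at most $n$ states and weights in $\{0,1\}$, and a teacher with counterexamples of length at most $m$, for which the expected symbol complexity is*
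$$\Omega\left(\frac{n^{3/2}\,m}{b^{3/2}\sqrt{\log m\,\log n}}\right).$$
*For $k=2$, this is $\Omega(n^{3/2}m/\log^{5/2}m)$.* □

**Theorem 2.** *For the same range of parameters, every randomized $\frac{m}{8b}$-bounded learner of FSAs has worst-case expected symbol complexity $\Omega(nm\log n/b)$. If $m\le n^{O(1)}$, this is $\Omega(nm\log k)$. If in addition $k\ge n^{\Omega(1)}$, it is $\Omega(nm\log m)$.* □

Taking $m=n^C$ for a sufficiently large constant $C$ makes any polynomial cost of the data structure negligible.

**Corollary 1.** *Consider randomized learners whose hypotheses have $\mathrm{poly}(k,n)$ states in total.*

1. *For no $\delta>0$ does such a learner infer weighted automata with $\mathrm{poly}(k,n)+n^{3/2-\delta}\,m\cdot\mathrm{polylog}(m)$ symbols in expectation, even for $k=2$.*
2. *No such learner infers FSAs over all alphabets with $\mathrm{poly}(k,n)+o(nm\log m)$ symbols in expectation.* □

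## 5 Demonstration

A small example shows where the two classes part. Take three cycles of lengths $2$, $3$, and $5$ that advance on every letter. Running them side by side gives a weighted automaton with ten states. Suppose that a hidden path leaves one of the cycles at the state occupied after $20$ letters, and that the learner tries to shorten this prefix.

| Letters deleted | The hidden path remains reachable if it leaves the cycle of length |
|---|---|
| 6 | 2 or 3 |
| 10 | 2 or 5 |
| 15 | 3 or 5 |

No deletion is safe for all three cycles. The learner may know them perfectly and still has to guess which one matters, and every guess costs a long query. Cycles do not notice alterations that preserve length, which is why Sect. 4 uses sentinels. With them, a guess succeeds with probability only about $1/\sqrt n$.

In an FSA, the known part is in a single state after any prefix, and that state has a short access sequence. Rivest and Schapire exploit exactly this. Our deterministic target can therefore guard only the suffix after the hidden path. Binary search remains possible, but short queries become useful only after it has narrowed down the position by a factor $n^{\Omega(1)}$. This accounts for the factor $\log n$ in Theorem 2.

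## 6 Evaluation

We first check that the question answered by Theorem 1 is the right one: for weighted automata, too, the data structure can be made independent of $m$. We shorten each counterexample by deleting factors, in the spirit of delta debugging [16], before passing it to a known learner.

**Theorem 3.** *Given $n$, weighted automata with at most $n$ states can be learned with at most $n+1$ equivalence queries and $O((k+\log n)n^3+n^2m\log n)$ symbols in expectation.*

*Proof.* We run the learner of Proposition 1. Let $x$ be a counterexample to $\mathcal H$. The function $f=\mathcal L-\mathcal H$ is computed with $N=2n$ states, and one membership query evaluates it. Put $h=\sum_{d=1}^{2N}1/d=O(\log n)$.

While $|x|\ge2N$, we repeat the following trial.

1. Cut $x$ into $2N$ factors, each of length at least $|x|/(4N)$.
2. Choose $j\in\{1,\dots,2N\}$ uniformly, and choose $d\in\{1,\dots,2N\}$ with probability $1/(dh)$.
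3. If $d\le j$, delete the factors $j-d+1,\dots,j$. Keep the result if $f$ is nonzero on it.

By Lemma 1, at least $N$ values of $j$ have a successful $d$. Each contributes at least
$$\frac1{2N}\cdot\frac1{dh}\cdot\frac{d\,|x|}{4N}$$
to the expected decrease in length. So a trial costs at most $|x|$ symbols and removes at least $|x|/(8Nh)$ letters in expectation. At most $m$ letters are removed altogether. Hence the expected cost per counterexample is at most $8Nhm=O(nm\log n)$.

There are at most $n$ counterexamples, and the learner of Proposition 1 only sees shortened ones, of length less than $4n$. It asks $O((k+\log n)n^2)$ membership queries of length $O(n)$. □

Up to logarithmic factors, Theorems 1 and 3 leave a gap of $\sqrt n$ in the coefficient of $m$. Better deterministic sentinels cannot close it. Suppose that $a$ FSAs with $n$ states in total accept a word of length at least $2n$. Choose two positions in this word independently and uniformly. In an FSA with $t$ states, the positions are distinct and carry the same state with probability at least $1/(2t)$. By convexity, some proper deletion is accepted by a fraction of at least $a/(2n)$ of the FSAs. This fraction is positive, so it is also at least $1/a$, and hence at least $1/\sqrt{2n}$. Lemma 2 attains this value up to logarithmic factors.

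## 7 Conclusion

Keeping counterexamples out of the data structure does not make them cheap. For weighted automata, their analysis costs $n^{3/2}m$ symbols up to logarithmic factors, whatever the learner computes and however it uses randomness. For finite state acceptors with polynomially related parameters, the $nm\log m$ symbols of binary search cannot be avoided.

Two gaps remain. For weighted automata, we do not know where the optimal exponent lies between $3/2$ and $2$. For finite state acceptors, we have neither proved a polynomial overhead for randomized learners nor found an algorithm with symbol complexity $\mathrm{poly}(k,n)+nm\cdot\mathrm{polylog}(m)$.
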